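\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\smat}[1]{\left[\begin{smallmatrix}#1\end{smallmatrix}\right]}
\newcommand{\gm}{\mathbin{\#_\theta}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{\bf An interpolation theorem for $p$-dominant systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
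The dissipation inequality that certifies $p$-dominance is bilinear in its two unknowns, an indefinite quadratic storage and a rate. We show that the rates for which it is strictly solvable form a convex set. This holds for nonlinear systems $\dot x=f(x)+Bu$, $y=Cx$ with constant storages of any fixed inertia, for rates that may depend on the state, and for any quadratic supply that is nonpositive at zero input. The reason is that a geometric mean of two storages certifies the arithmetic mean of their rates. The same construction shows that the differential $p$-gain is log-convex in the rate. For finitely many modes, in continuous or discrete time, storages and rates can be computed together. The running time is polynomial in the size of the data and in $\log M$, provided that some solution has size at most $M$ and margin at least $1/M$. In this sense, a quadratic cone contracted by a finite family of matrices can be found in polynomial time.
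\end{abstract}

\section{Introduction}

Dissipativity theory \cite{Willems} owes much of its practical success to convexity: the search for a quadratic storage is a linear matrix inequality (LMI). Forni and Sepulchre \cite{FS17,FS19} extended the theory to storages $P$ with $p$ negative and $n-p$ positive eigenvalues. For $\lambda\ge0$ and $\varepsilon>0$, the inequality
\begin{equation}\label{eq:dom}
\partial f(x)^TP+P\,\partial f(x)+2\lambda P\le-\varepsilon I\qquad\forall x\in\real^n
\end{equation}
then certifies that $\dot x=f(x)$ is \emph{$p$-dominant}, so that its asymptotic behavior is $p$-dimensional. Their interconnection theorem adds up the degrees $p$ of open systems that share the same rate $\lambda$.

The rate is an obstacle to convexity. For $p=0$, a storage that works for one rate works for all smaller rates. For $0<p<n$ the term $2\lambda P$ is indefinite and there is no such monotonicity. Inequality \eqref{eq:dom} becomes an LMI only after $\lambda$ has been guessed, usually from the spectrum of the Jacobian \cite[Section VI]{FS19}. When every mode of a system has its own rate, as in the search for contracted cones \cite{BFJ,BJ}, a whole vector has to be guessed.

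This paper asks what the set of successful guesses looks like, and how hard it is to find one. We prove that, for constant storages and strict inequalities, the set is \emph{convex}. If $P_0$ and $P_1$ have the same inertia and satisfy \eqref{eq:dom} with rates $\lambda_0$ and $\lambda_1$, then
\[
P_0(P_0^{-1}P_1)^\theta\quad\text{satisfies \eqref{eq:dom} with rate}\quad(1-\theta)\lambda_0+\theta\lambda_1,\qquad 0<\theta<1.
\]
The statement extends to state-dependent rates. For open systems without feedthrough, it extends to every supply from which the interconnection theorem of \cite{FS17} derives dominance. For finitely many modes we turn it into a polynomial-time algorithm, under the assumptions on size and margin that are customary for LMIs. The dimension, the inertia and the number of rates are all part of the input. To our knowledge, neither the convexity nor such an algorithm was known for families of matrices with $0<p<n$.

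Section \ref{sec:mean} collects the properties of the geometric mean of indefinite matrices. Section \ref{sec:lin} proves the interpolation theorem for linear systems. Section \ref{sec:diff} carries it over to differential analysis and draws the consequences for interconnections. Section \ref{sec:alg} deals with the computation of the rates.

\section{Means of indefinite storages}\label{sec:mean}

We write $F[w]:=w^TFw$, and we say that $P$ has \emph{inertia $p$} if it is symmetric and nonsingular with $p$ negative eigenvalues. Rates are allowed to be negative, since the constraint $\lambda\ge0$ is convex and can be imposed afterwards. Throughout, $0<\theta<1$ and
\[
\lambda_\theta:=(1-\theta)\lambda_0+\theta\lambda_1,\qquad \varepsilon_\theta:=\varepsilon_0^{1-\theta}\varepsilon_1^{\theta}.
\]

\begin{definition}
Two symmetric matrices $F_0,F_1$ are \emph{compatible} if $(1-t)F_0+tF_1$ is nonsingular for all $t\in[0,1]$. In that case $F_0^{-1}F_1$ has no eigenvalue in $(-\infty,0]$, and its principal power defines the \emph{geometric mean}
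\[
F_0\gm F_1:=F_0(F_0^{-1}F_1)^\theta .
\]
\end{definition}

Let $d\nu_\theta(t)=\pi^{-1}\sin(\pi\theta)\,t^{\theta-1}(1-t)^{-\theta}dt$. This is a probability measure on $[0,1]$ with mean $\theta$. The identity $z^\theta=\int_0^1(1-t+t/z)^{-1}d\nu_\theta(t)$, valid for $z\notin(-\infty,0]$, gives
\begin{equation}\label{eq:int}
F_0\gm F_1=\int_0^1H_t\,d\nu_\theta(t),\qquad
H_t:=\big((1-t)F_0^{-1}+tF_1^{-1}\big)^{-1}=F_1\big(tF_0+(1-t)F_1\big)^{-1}F_0 .
\end{equation}
Hence the mean is symmetric. The matrices $F_0\gm F_1$ and $H_t$ are nonsingular and vary continuously from $F_0$ to $F_1$, so they all have the same inertia.

The following facts are immediate from the definition. Compatibility is an open condition and the mean is continuous in $(F_0,F_1)$. The mean acts blockwise on direct sums and commutes with a common change of sign. For $a_0,a_1>0$,
\begin{equation}\label{eq:rules}
(a_0F_0)\gm(a_1F_1)=a_0^{1-\theta}a_1^\theta\,(F_0\gm F_1),\qquad
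F_0B=F_1B\ \Rightarrow\ (F_0\gm F_1)B=F_0B .
\end{equation}
Finally, $H_t-F_0=t(F_1-F_0)(tF_0+(1-t)F_1)^{-1}F_0$, so
\begin{equation}\label{eq:lip}
\|F_0\gm F_1-F_0\|\le\theta\,\|F_1-F_0\|\,\|F_0\|\max_{0\le t\le1}\big\|(tF_0+(1-t)F_1)^{-1}\big\| .
\end{equation}

The mean preserves positivity on subspaces of the largest possible dimension.

\begin{proposition}\label{prop:max}
Let $F_0,F_1$ be compatible, with exactly $d$ positive eigenvalues. Let $G$ be a matrix of full column rank with $d$ columns, let $E\ge0$, and let $\varepsilon_0,\varepsilon_1>0$. If $G^TF_jG\ge\varepsilon_jE$ for $j=0,1$, then
\[
G^T(F_0\gm F_1)\,G\ge\varepsilon_\theta E .
\]
\end{proposition}

\begin{proof}
Write $E=Y^TY$. Replacing $F_j$ by $F_j\oplus(-\varepsilon_jI)$ and $G$ by $\smat{G\\Y}$ does not change $d$, and reduces the claim to $E=0$. Replacing $F_j$ by $F_j+\eta I$ and letting $\eta\downarrow0$, we may assume that $F_0$ and $F_1$ are positive definite on the range $W$ of $G$.

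Any nonsingular symmetric $F$ with $d=\dim W$ positive eigenvalues satisfies
\begin{equation}\label{eq:dual}
F>0\text{ on }W\iff F^{-1}<0\text{ on }W^\perp .
\end{equation}
Indeed, if $F>0$ on $W$, the whole space is the $F$-orthogonal direct sum of $W$ and $F^{-1}W^\perp$. By Sylvester's law of inertia $F<0$ on the second summand, and $F[F^{-1}v]=F^{-1}[v]$. The converse is the same argument for $-F^{-1}$ and $W^\perp$.

By \eqref{eq:dual}, $F_0^{-1}$ and $F_1^{-1}$ are negative definite on $W^\perp$, and so is their convex combination $H_t^{-1}$. By \eqref{eq:dual} again, $H_t>0$ on $W$. The claim follows from \eqref{eq:int}.
\end{proof}

The ingredients of this proof are classical. For positive definite matrices, the mean and its representation by harmonic means go back to \cite{PW,KA}. The same formula is used for accretive matrices in \cite{Drury}, and order inequalities and means in indefinite inner product spaces are studied in \cite{Ando,Soares,FM}. Equivalence \eqref{eq:dual} is the dualization lemma of robust control \cite{SW}. When $F_j=P_j\oplus(-P_j')$ with $P_j,P_j'>0$ and $W$ is the graph of a linear map, Proposition \ref{prop:max} is the Heinz--Kato interpolation inequality \cite{Kato}.

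Two matrices with the same inertia need not be compatible. Two storages of the same system are, because they agree in sign on its dominant and transient modes. The next statement is a quantitative form of the Lyapunov and Stein inertia theorems, see also \cite[Proposition 1]{FS17}.

\begin{proposition}\label{prop:split}
Let $P$ have inertia $p$, let $\delta>0$, and suppose that either
\[
\text{(i)}\ \ \hat A^TP+P\hat A\le-\delta I,\ \ \hat A=A+\lambda I,\qquad\text{or}\qquad
\text{(ii)}\ \ \hat A^TP\hat A-P\le-\delta I,\ \ \hat A=e^\lambda A .
\]
Order the eigenvalues of $A$ by real part in case (i) and by modulus in case (ii). Then the $p$ largest are strictly separated from the others, and the spectral subspaces $\calE_p$, $\calE_{n-p}$ of the two groups satisfy
\begin{equation}\label{eq:sign}
P[x]\le-c|x|^2\ \text{ on }\calE_p,\qquad P[x]\ge c|x|^2\ \text{ on }\calE_{n-p},\qquad c:=\frac{\delta}{2\max(1,\|\hat A\|)^2}.
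\end{equation}
Two matrices of inertia $p$ that both satisfy (i), or both satisfy (ii), for the same $A$ and possibly different $\lambda,\delta$, are compatible.
\end{proposition}

\begin{proof}
Evaluating the inequality on an eigenvector shows that every eigenvalue $z$ of $\hat A$ satisfies
\begin{equation}\label{eq:gap}
\text{(i)}\ \ |2\operatorname{Re}z|\ge\delta/\|P\|,\qquad\text{(ii)}\ \ \big||z|^2-1\big|\ge\delta/\|P\| .
\end{equation}
So $\real^n$ splits into the stable and unstable subspaces of $\hat A$. On the stable subspace, $P[x]$ is at least $\delta\int_0^\infty|e^{\hat At}x|^2dt$ in case (i) and $\delta\sum_{j\ge0}|\hat A^jx|^2$ in case (ii). On the unstable subspace, $-P[x]$ is at least $\delta\int_0^\infty|e^{-\hat At}x|^2dt$ in case (i) and $\delta\sum_{j\ge1}|\hat A^{-j}x|^2$ in case (ii). All four quantities are at least $c|x|^2$.

The inertia of $P$ forces the two subspaces to have dimensions $n-p$ and $p$. They are therefore $\calE_{n-p}$ and $\calE_p$, which depend only on $A$ and $p$. A convex combination of two storages is negative definite on $\calE_p$ and positive definite on $\calE_{n-p}$, hence nonsingular.
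\end{proof}

\section{Interpolation of $p$-dissipativity}\label{sec:lin}

Consider $\dot x=Ax+Bu$, $y=Cx$, with $x\in\real^n$, $u\in\real^m$, and a quadratic supply in $(y,u)$ with matrix $\Pi=\smat{Q&L\\L^T&R}$. Define
\begin{equation}\label{eq:D}
\calD(P,\lambda,\Pi):=\mat{C^TQC-A^TP-PA-2\lambda P&\ C^TL-PB\\L^TC-B^TP&R}.
\end{equation}
The system is \emph{strictly $p$-dissipative with rate $\lambda$} \cite{FS17} if $\calD(P,\lambda,\Pi)\ge\varepsilon\diag(I_n,0)$ for some $P$ of inertia $p$ and some $\varepsilon>0$. Strict $p$-dominance is the case without inputs and outputs.

\begin{theorem}\label{thm:lin}
Let $E=\diag(I_n,0)$ or $E=I_{n+m}$. For $j=0,1$, let $P_j$ have inertia $p$ and satisfy $\calD(P_j,\lambda_j,\Pi_j)\ge\varepsilon_jE$ with $\varepsilon_j>0$. Assume one of the following:
\begin{enumerate}
\item[(a)] $\Pi_0=\Pi_1$ and $Q_0\le0$, in which case $\Pi_\theta:=\Pi_0$;
\item[(b)] $Q_j<0$ and $R_j>0$ for $j=0,1$, in which case $\Pi_\theta:=\Pi_0\gm\Pi_1$.
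\end{enumerate}
Then these means are well defined, $P_\theta:=P_0\gm P_1$ has inertia $p$, and
\[
\calD(P_\theta,\lambda_\theta,\Pi_\theta)\ge\varepsilon_\theta E .
\]
\end{theorem}

\begin{proof}
Since $Q_j\le0$, the upper left block gives $A^TP_j+P_jA+2\lambda_jP_j\le-\varepsilon_jI$. By Proposition \ref{prop:split}, $P_0$ and $P_1$ are compatible.

[Case (b)] Every convex combination of $\Pi_0$ and $\Pi_1$ is negative definite on the outputs and positive definite on the inputs. So $\Pi_0,\Pi_1$ are compatible, with $m$ positive eigenvalues.

Let $J(\lambda):=\smat{0&1\\1&2\lambda}$ and $T:=P_0^{-1}P_1$. Then
\[
\big(J(\lambda_0)\otimes P_0\big)^{-1}\big(J(\lambda_1)\otimes P_1\big)=\mat{1&2(\lambda_1-\lambda_0)\\0&1}\otimes T .
\]
This matrix has the same eigenvalues as $T$, so the two matrices $J(\lambda_j)\otimes P_j$ are compatible. Its principal logarithm is the sum of the commuting matrices $\smat{0&2(\lambda_1-\lambda_0)\\0&0}\otimes I$ and $I\otimes\log T$. Its power $\theta$ is therefore $\smat{1&2\theta(\lambda_1-\lambda_0)\\0&1}\otimes T^\theta$, and
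\begin{equation}\label{eq:key}
\mat{0&P_0\\P_0&2\lambda_0P_0}\gm\mat{0&P_1\\P_1&2\lambda_1P_1}=\mat{0&P_\theta\\P_\theta&2\lambda_\theta P_\theta}.
\end{equation}
For $s\in\{0,\theta,1\}$ put $F_s:=(-J(\lambda_s)\otimes P_s)\oplus\Pi_s$, so that $F_\theta=F_0\gm F_1$. Since $J(\lambda)$ has one eigenvalue of each sign, $F_s$ has $n+m$ positive eigenvalues, whatever $p$ is. The map $G:(x,u)\mapsto(Ax+Bu,x,Cx,u)$ is injective on $\real^{n+m}$, and $G^TF_sG=\calD(P_s,\lambda_s,\Pi_s)$. Proposition \ref{prop:max} gives the result.

[Case (a)] The lower right block gives $R_0\ge0$. For small $\eta>0$, the supply $\Pi_0+\eta\diag(-I,I)$ satisfies (b), and the two hypotheses hold for it with $\varepsilon_j-\eta\|C\|^2$ in place of $\varepsilon_j$. Apply case (b) and let $\eta\downarrow0$.
\end{proof}

The matrices in \eqref{eq:key} are those of the conic constraints on $(\dot x,x)$ through which \cite{FS17} defines dominance. The identity says that this family is closed under geometric means. The storage $P_\theta$ depends neither on $A$ nor on the rates, so the theorem applies to any number of inequalities at once, each with its own pair of rates.

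\begin{example}\label{ex:refl}
Let $Z(\beta):=\smat{\cos\beta&\sin\beta\\ \sin\beta&-\cos\beta}$ and consider the two modes $A_1=Z(0)$ and $A_2=Z(\alpha)$, with $0<\alpha<\pi$. Up to a positive factor, a matrix of inertia $1$ is $P=\sigma I-Z(\beta)$ with $|\sigma|<1$. A $2\times2$ determinant shows that
\[
A_1^TP+PA_1+2\lambda_1P<0\iff\cos\beta>\sqrt{\sigma^2+\lambda_1^2(1-\sigma^2)} .
\]
For $A_2$, replace $\beta$ by $\beta-\alpha$ and $\lambda_1$ by $\lambda_2$. The best choice is $\sigma=0$, and a common storage exists exactly on the convex set
\[
\{(\lambda_1,\lambda_2)\in(-1,1)^2:\ \arccos|\lambda_1|+\arccos|\lambda_2|>\alpha\}.
\]
For two storages $-Z(\beta_0)$ and $-Z(\beta_1)$ with $|\beta_j|<\pi/2$, the matrix $P_0^{-1}P_1$ is a rotation and the mean is $-Z((1-\theta)\beta_0+\theta\beta_1)$. Thus the mean turns the cone $\{x:P[x]\le0\}$ at constant speed. Nonreal eigenvalues of $P_0^{-1}P_1$ cannot occur for definite storages. If $A_2$ is replaced by $A_2-3I$, the set of rates is shifted off the diagonal: the two modes still contract a common cone, but they have no common rate.
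\end{example}

\begin{example}
The assumption $Q\le0$ cannot be dropped. Take $A=-I_2$, $B=0$, $C=I_2$, $Q=\diag(1,-1)$, $L=0$ and $R=0$. The dissipation inequality reads $Q-2(\lambda-1)P\ge\varepsilon I$. It holds for $\lambda=0$ with $P=\diag(-\frac14,1)$ and for $\lambda=2$ with $P=\diag(\frac14,-1)$. Both storages have inertia $1$, yet no storage exists for $\lambda=1$.
\end{example}

\section{Differential analysis and admissible rates}\label{sec:diff}

As in \cite{FS17}, we consider nonlinear systems
\begin{equation}\label{eq:nl}
\dot x=f(x)+Bu,\qquad y=Cx
\end{equation}
with $f$ smooth. Let $\calD_x$ denote the matrix \eqref{eq:D} for $A=\partial f(x)$. A function $\lambda:\real^n\to\real$ is an \emph{admissible rate} for the degree $p$ and the supply $\Pi$ if there are a constant $P$ of inertia $p$ and $\varepsilon>0$ such that
\begin{equation}\label{eq:adm}
\calD_x(P,\lambda(x),\Pi)\ge\varepsilon\diag(I_n,0)\qquad\forall x\in\real^n .
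\end{equation}
For constant $\lambda\ge0$ this is differential $p$-dissipativity. State-dependent rates are proposed as an extension in the conclusions of \cite{FS17}.

\begin{theorem}\label{thm:nl}
For any system \eqref{eq:nl}, any $p$, and any supply with $Q\le0$, the set of admissible rates is convex. If $P_0$ and $P_1$ certify $\lambda_0(\cdot)$ and $\lambda_1(\cdot)$, then $P_0\gm P_1$ certifies $\lambda_\theta(\cdot)$.
\end{theorem}

\begin{proof}
Apply Theorem \ref{thm:lin}(a) at each $x$. Neither $P_\theta$ nor $\varepsilon_\theta$ depends on $x$.
\end{proof}

The assumption on the supply costs nothing in the analysis of feedback loops. The interconnection theorem \cite[Proposition 9]{FS17} derives dominance of the closed loop from a condition that includes $Q_1+R_2\le0$ and $Q_2+R_1\le0$. Since \eqref{eq:adm} forces $R_i\ge0$, both supplies then have $Q_i\le0$.

Following \cite{PFS}, let the \emph{differential $p$-gain} $\gamma_p(\lambda)$ be the infimum of the $\gamma>0$ for which $\lambda$ is admissible with supply $\diag(-I,\gamma^2I)$.

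\begin{corollary}\label{cor}
Consider systems of the form \eqref{eq:nl}, each with a fixed degree and a fixed supply with $Q\le0$.
\begin{enumerate}
\item The constant admissible rates of each system form an open interval, possibly empty.
\item Finitely many systems share a constant admissible rate $\lambda\ge0$ if and only if every two of them do.
\item If $\gamma_p(\lambda_0)$ and $\gamma_p(\lambda_1)$ are finite, then
$\gamma_p(\lambda_\theta)\le\gamma_p(\lambda_0)^{1-\theta}\gamma_p(\lambda_1)^\theta$.
\end{enumerate}
\end{corollary}

\begin{proof}
The set in 1) is convex by Theorem \ref{thm:nl} and open because $\varepsilon>0$. Statement 2) is Helly's theorem for intervals. For 3), apply Theorem \ref{thm:lin}(b) at each $x$: the mean of the supplies $\diag(-I,\gamma_j^2I)$ is $\diag(-I,\gamma_0^{2(1-\theta)}\gamma_1^{2\theta}I)$.
\end{proof}

In particular, the loop gain $\gamma_{p_1}(\lambda)\gamma_{p_2}(\lambda)$ of two nonlinear systems is log-convex, so the best rate for the small gain test is found by a one-dimensional convex minimization.

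Special cases of Corollary \ref{cor} can be read in the frequency domain. For a linear time-invariant system, $\gamma_p(\lambda)$ is the peak of the transfer function on the line $\operatorname{Re}s=-\lambda$. Statement 3) is then Hadamard's three-lines theorem, and the corresponding maximum principle appears in \cite{PFS}. Frequency conditions for Lur'e systems are given in \cite{MFS}. A general system \eqref{eq:nl} has no transfer function. For such systems, \cite[Theorem 3]{FS19} identifies an interval of rates that split the spectrum of every Jacobian. Membership in that interval is only a necessary condition, whereas Corollary \ref{cor} concerns the rates for which a storage exists.

\section{Computation of the rates}\label{sec:alg}

We now consider finitely many inequalities. The unknowns are storages $P=(P_1,\dots,P_r)$, each of prescribed size and inertia, and a vector of rates $\lambda\in\real^k$.

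\begin{definition}
A \emph{rate problem} is a finite list of constraints of the following types, each with its own matrices and its own indices $q,q',i$:
\[
\begin{array}{lll}
\text{(flow)}&\calD(P_q,\lambda_i,\Pi)>0,&\text{where }Q\le0\text{ (inputs and outputs may be absent)},\\[1mm]
\text{(jump)}&e^{-2\lambda_i}P_q-A^TP_{q'}A>0,&\text{where }P_q,P_{q'}\text{ have the same size and inertia},\\[1mm]
\text{(port)}&P_qB=C^T.
\end{array}
\]
Every $q$ is required to occur in a flow constraint or on a directed cycle $q\to q'\to\dots\to q$ of jump constraints.
\end{definition}

Rate problems cover the usual tests. If $\partial f(x)=\sum_i\rho_i(x)A_i$ is a convex combination of finitely many matrices, one flow constraint per vertex implies \eqref{eq:adm} with $\lambda(x)=\sum_i\rho_i(x)\lambda_i$. With a single rate this is the relaxation of \cite[Remark 1]{FS17}, in strict form. The supply of $p$-passivity has $R=0$, and is expressed by flow constraints without inputs together with a port constraint. A network with given supplies has one storage per component and a shared rate. Jump constraints are the inequalities of path-complete dominance \cite{BFJ}, with one storage per node of an automaton and one rate per edge.

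\begin{proposition}\label{prop:convex}
The vectors $\lambda$ for which a rate problem is solvable form a convex set.
\end{proposition}

\begin{proof}
Take two solutions. Their storages of index $q$ are compatible by Proposition \ref{prop:split}, applied to the upper left block of a flow constraint or to the product of the matrices along a cycle of jumps. Take the geometric means of the storages and the arithmetic mean of the rates. Flow constraints are preserved by Theorem \ref{thm:lin}(a) with $E=I$, and port constraints by \eqref{eq:rules}. A jump constraint of size $n$ reads $G^TFG>0$ with
\begin{equation}\label{eq:jump}
F=e^{-2\lambda_i}P_q\oplus(-P_{q'}),\qquad G=\mat{I\\A}.
\end{equation}
The matrix $F$ has $(n-p)+p=n$ positive eigenvalues, so the constraint is preserved by Proposition \ref{prop:max} and \eqref{eq:rules}.
\end{proof}

Convexity alone does not give an algorithm. The set of rates may be very small, and an LMI only tests membership in it. We also need to know in which direction to move after a failed test.

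Let the data be rational, and let $\Omega\subset\real^k$ be a rational box with nonempty interior in which the rates are sought. Let $M\ge2$ be an integer that bounds the norms of the data, every $|\lambda_i|$ on $\Omega$, and also $e^{2|\lambda_i|}$ on $\Omega$ for the rates that occur in jumps. A solution is \emph{$M$-regular} if $\lambda\in\Omega$, $\|P_q\|\le M$ for all $q$, and the left-hand side of every flow and jump constraint is at least $I/M$. The next theorem is proved in the appendix.

\begin{theorem}\label{thm:alg}
There is a deterministic algorithm that, given a rate problem, $\Omega$ and $M$, either returns a rational solution with $\lambda\in\Omega$ and with the prescribed inertias, or correctly reports that no $M$-regular solution exists. Its running time is polynomial in the bit size of the problem and of $\Omega$, and in $\log M$.
\end{theorem}

The algorithm is a cutting plane method in the space of rates. When a trial vector $\lambda$ fails, the inequalities are relaxed, by widening the gap between dominant and transient modes, until they are barely solvable at $\lambda$. A nearly optimal storage $P$ and dual variable $X$ of the relaxed LMI then give a half-space that contains the rates of a regular solution. For the inequalities $A_i^TP+PA_i+2\lambda_iP<0$, it is
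\[
\Big\{\mu\in\real^k:\ \sum_i\tr(X_iP)\,(\mu_i-\lambda_i)<0\Big\},
\]
where $X_i$ is the dual block of mode $i$. For a general bilinear inequality this would be only local information. Interpolation makes it valid globally.

\begin{remark}
Let $0<p<n$. A map $A$ sends the nonzero vectors of the cone $\{x:P[x]\le0\}$ into its interior if and only if a jump constraint with $q=q'$ holds for some rate \cite[Proposition 1]{BFJ}. Likewise, by Finsler's lemma \cite{PT}, the derivative of $P[x]$ along $\dot x=Ax$ is negative at all nonzero boundary points if and only if $A^TP+PA+2\lambda P<0$ for some $\lambda\in\real$. The search for a quadratic cone of rank $p$ contracted by $k$ matrices is thus a rate problem with $k$ rates, and Theorem \ref{thm:alg} applies to it.
\end{remark}

In \cite{BFJ} the rates are inputs of the test. Eigenvalues along cycles restrict their range, but these restrictions are only necessary, and a grid over the remaining range grows exponentially with $k$. The known tractable case is that of a definite storage and one rate, which is a quasiconvex generalized eigenvalue problem \cite{Boyd}. General bilinear matrix inequalities are NP-hard \cite{TO}. For arbitrary convex cones, and without a margin, the existence of a common invariant cone is undecidable \cite{Protasov}, although \cite{MP} gives a method that succeeds on most families in practice. A dependence on $\log M$ is to be expected in Theorem \ref{thm:alg}, since the known polynomial bounds for LMIs also involve the size and margin of a solution.

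\section{Conclusions}

For constant storages and supplies that are nonpositive at zero input, the admissible rates of a strictly $p$-dissipative system form a convex set, and an explicit geometric mean provides the intermediate storages. For finitely many modes the rates need not be guessed: whenever a regular solution exists, rates and storages can be computed together in polynomial time.

Our algorithm relies on the ellipsoid method and is meant as a complexity bound. An interior point method that follows geometric means might be more practical. We have also kept the supplies and the dynamics fixed in the algorithm. We do not know whether the joint search for rates and feedback gains has a similar structure.

\appendix
\section*{Appendix}

\begin{proof}[Proof of Theorem \ref{thm:alg}]
Call a positive constant \emph{moderate} if the modulus of its logarithm is bounded by a fixed polynomial in the input size and $\log M$. The moderate constants below can be taken rational, and they depend only on $M$, the dimensions and the sides of $\Omega$. They are therefore available to the algorithm.

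We assume that an $M$-regular solution $(P^*,\lambda^*)$ exists, and we find a solution with a moderate margin in polynomial time. This suffices: on an arbitrary input, we stop at the time bound, verify the constraints and inertias of the output, and report failure if there is no verified output.

\medskip\noindent[\emph{A reference splitting}]
Proposition \ref{prop:split} applies to every $P_q^*$. If $q$ occurs in a flow constraint, the upper left block gives case (i), with $\delta=1/M$ and $\|\hat A\|\le2M$. Otherwise, choose a cycle of at most $r$ jumps through $q$. A jump from $a$ to $b$ gives $P^*_{b}[e^{\lambda_i^*}Ax]\le P^*_a[x]-|x|^2/M^2$. Chaining these inequalities gives case (ii) for the product along the cycle, with $\delta=M^{-2}$ and $\|\hat A\|\le M^{2r}$. So \eqref{eq:sign} holds for all $q$ with one moderate $c$.

Let $U_q$ and $V_q=I-U_q$ be the spectral projectors on the resulting subspaces $\calE_p$ and $\calE_{n-p}$. They depend only on the data. Define
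\[
S_q:=U_q-V_q,\qquad N_q(P):=-(S_q^TP_q+P_qS_q).
\]
By \eqref{eq:sign},
\[
c\big(|U_qx|^2+|V_qx|^2\big)\le P_q^*[V_qx]-P_q^*[U_qx]=-(S_qx)^TP_q^*x .
\]
It follows that $\|U_q\|,\|V_q\|\le2M/c$ and that $N_q(P^*)\ge cI$.

By \eqref{eq:gap}, the two groups of eigenvalues are separated by a moderate gap. The Jordan form of a rational matrix, with the change of basis and its inverse, can be computed to accuracy $\zeta$ in time polynomial in its bit size and $\log(1/\zeta)$ \cite{Cai}. Hence $U_q$ and $V_q$ can be computed to any moderate accuracy in polynomial time.

\medskip\noindent[\emph{Relaxed inequalities}]
For $\tau\in[0,1]$, let $\calF_\tau(P,\lambda)$ be the block diagonal matrix with the blocks listed below, and let $h_\tau(P,\lambda)$ be its least eigenvalue. The matrix $\calF_\tau$ is affine in $P$. At $P=P^*$, we check that each block is at least a moderate multiple of $I$ in two situations: for $\lambda=\lambda^*$ and any $\tau$, and for $\tau=1$ and any $\lambda\in\Omega$.

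\emph{Flow blocks.} In each flow constraint, replace $A$ by $A+\tau\kappa S_q$, where $\kappa:=4M^2/c$. This adds $\tau\kappa N_q(P^*)\ge4\tau M^2I$ to the upper left corner. Changing $\lambda^*$ to $\lambda\in\Omega$ changes that corner by at most $4M^2$ in norm. So the block is at least $I/M$ in both situations.

\emph{Jump blocks.} For each jump constraint take $G_\tau^TFG_\tau$, with $F$ as in \eqref{eq:jump} and
\[
G_\tau:=\mat{I\\A}-\tau\Delta,\qquad\Delta:=\mat{U_q\\V_{q'}A},\qquad\text{so that}\quad G_1=\mat{V_q\\U_{q'}A}.
\]
For $P=P^*$ and $\lambda\in\Omega$, \eqref{eq:sign} gives $F[\Delta x]\le0$ and $F[G_1x]\ge(c/M)|G_1x|^2$. For $\lambda=\lambda^*$ we also have
\[
|x|^2/M\le F[G_1x+\Delta x]\le\|F\|\,|G_1x|\,\big(|G_1x|+2|\Delta x|\big).
\]
Thus $|G_1x|\ge c'|x|$ for a moderate $c'$, which settles the case $\tau=1$. For $\lambda=\lambda^*$, the function $\tau\mapsto F[G_\tau x]$ is concave because $F[\Delta x]\le0$. The smaller of the bounds at $\tau=0$ and $\tau=1$ therefore holds for all $\tau$.

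\emph{Normalization blocks.} For each $q$ take
\[
\mat{N_q(P)&-P_q\\-P_q&\rho I},\qquad\rho:=c+2M^2/c .
\]
At $P^*$ this is at least $(c/2)I$. It has the form \eqref{eq:D}, with $A=S_q$, $B=I$, $Q=0$, $L=0$, $R=\rho I$ and rate zero.

From now on, $U_q$, $V_q$ and $S_q$ are replaced by rational approximations. On the relevant bounded sets, the blocks have moderate Lipschitz constants in these matrices and in $\tau$, $P$ and $\lambda$. With a suitable moderate accuracy, there are thus a moderate $\eta\le1$ and a cube $\calC\subseteq\Omega$ of moderate side, containing $\lambda^*$, such that
\begin{equation}\label{eq:margin}
h_\tau(P^*,\mu)\ge8\eta\quad(\mu\in\calC,\ 0\le\tau\le1),\qquad h_1(P^*,\lambda)\ge8\eta\quad(\lambda\in\Omega).
\end{equation}
At $\tau=0$, the flow and jump blocks are exactly the original constraints.

\medskip\noindent[\emph{Interpolation towards $P^*$}]
If $h_\tau(P,\lambda)\ge0$, a Schur complement in the normalization block gives $P_q^2\le\rho N_q(P)$, hence $\|P_q\|\le2\rho\|S_q\|$. Let $\calB$ be the rational polytope of all $P$ that satisfy the port constraints and whose entries are bounded in modulus by a moderate $K_0\ge2\rho\max_q\|S_q\|$. Every $P$ that satisfies the port constraints and has $h_\tau(P,\lambda)\ge0$ for some $\tau,\lambda$ belongs to $\calB$. In particular $P^*\in\calB$.

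Suppose that $P\in\calB$, $\lambda\in\Omega$ and $h_\tau(P,\lambda)\ge\eta$. Every convex combination $\bar P$ of $P$ and $P^*$ satisfies $N_q(\bar P)\ge\eta I$. So $\bar P_q$ is nonsingular, with $\|\bar P_q^{-1}\|\le2\|S_q\|/\eta$. Hence $P_q$ is compatible with $P_q^*$ and has the prescribed inertia.

For $\mu\in\calC$, put $P^\theta_q:=P_q\gm P_q^*$ and $\lambda^\theta:=\lambda+\theta(\mu-\lambda)$. Apply Theorem \ref{thm:lin}(a) to the flow and normalization blocks, and Proposition \ref{prop:max} to the jump blocks, always with $E=I$. (The matrix $G_\tau$ has full column rank because its block is positive definite.) This gives
\begin{equation}\label{eq:logc}
h_\tau(P^\theta,\lambda^\theta)\ge h_\tau(P,\lambda)^{1-\theta}(8\eta)^\theta .
\end{equation}
Together with \eqref{eq:rules}, this shows that $P^\theta\in\calB$.

By \eqref{eq:lip}, $\|P_q^\theta-P_q\|$ is at most a moderate multiple of $\theta$. The derivatives $\partial_{\lambda_i}\calF_\tau$ are linear in $P$, and the second derivatives in $\lambda$ have moderate bounds on $\calB\times\Omega$. Taylor's formula then gives a moderate $K\ge1$, independent of $\tau,P,\lambda,\mu,\theta$, such that
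\begin{equation}\label{eq:taylor}
\Big\|\calF_\tau(P^\theta,\lambda^\theta)-\calF_\tau(P^\theta,\lambda)-\theta\sum_i(\mu_i-\lambda_i)\,\partial_{\lambda_i}\calF_\tau(P,\lambda)\Big\|\le K\theta^2 .
\end{equation}
We fix $\theta:=\eta/(8K)$ and $\zeta:=\theta\eta/16$.

\medskip\noindent[\emph{A solution or a cut}]
Let a rational $\lambda\in\Omega$ be given. By the minimax theorem,
\[
\phi_\tau:=\max_{P\in\calB}h_\tau(P,\lambda)=\min_{X\ge0,\ \tr X=1}\ \max_{P\in\calB}\ \tr\big(X\calF_\tau(P,\lambda)\big).
\]
These are convex programs with moderate Lipschitz constants, one over a rational polytope and one over the positive semidefinite matrices of unit trace. For both, the ellipsoid method finds feasible points that are optimal to any moderate accuracy in polynomial time \cite{GLS}. The exponentials are evaluated to the required precision.

Let $\hat\phi_\tau$ denote an approximation of $\phi_\tau$ within $\eta/2$. If $\hat\phi_0\ge3\eta$, we compute $P\in\calB$ with $h_0(P,\lambda)\ge\eta$. Then $(P,\lambda)$ solves the rate problem and we stop.

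Otherwise $\hat\phi_0<3\eta\le\hat\phi_1$, by \eqref{eq:margin}. Bisection maintains a pair $\tau'<\tau$ with $\hat\phi_{\tau'}<3\eta\le\hat\phi_\tau$. Since $\phi_\tau$ has a moderate Lipschitz constant in $\tau$, polynomially many steps ensure $|\phi_\tau-\phi_{\tau'}|\le\eta/2$, and then $2\eta\le\phi_\tau\le4\eta$. For this $\tau$, compute $P\in\calB$ and $X\ge0$ of unit trace such that
\begin{equation}\label{eq:pd}
h_\tau(P,\lambda)\ge\phi_\tau-\zeta,\qquad\tr\big(X\calF_\tau(P',\lambda)\big)\le\phi_\tau+\zeta\quad\forall P'\in\calB .
\end{equation}
Set $g_i:=\tr\big(X\,\partial_{\lambda_i}\calF_\tau(P,\lambda)\big)$. We claim that
\begin{equation}\label{eq:cut}
g^T(\mu-\lambda)\ge\eta/4\qquad\forall\mu\in\calC .
\end{equation}
Indeed, $h:=h_\tau(P,\lambda)$ lies in $[\eta,4\eta]$. By \eqref{eq:logc} and $2^\theta\ge1+\theta/2$,
\[
h_\tau(P^\theta,\lambda^\theta)\ge2^\theta h\ge\phi_\tau-\zeta+\theta\eta/2 .
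\]
On the other hand, \eqref{eq:taylor}, \eqref{eq:pd} and $P^\theta\in\calB$ give
\[
h_\tau(P^\theta,\lambda^\theta)\le\tr\big(X\calF_\tau(P^\theta,\lambda^\theta)\big)\le\phi_\tau+\zeta+\theta\,g^T(\mu-\lambda)+K\theta^2 .
\]
Therefore $g^T(\mu-\lambda)\ge\eta/2-2\zeta/\theta-K\theta=\eta/4$, which is \eqref{eq:cut}. A rational approximation of $g$ of moderate accuracy still separates $\lambda$ strictly from $\calC$.

\medskip\noindent[\emph{Termination}]
Run the central-cut ellipsoid method in $\real^k$, starting from a ball that contains $\Omega$. A center outside $\Omega$ is separated from $\calC$ by a face of $\Omega$. At a center in $\Omega$, the previous step either solves the problem or separates the center from $\calC$. If cuts were returned at every call, the method would produce an ellipsoid of volume at most $v$ containing $\calC$, for any $v>0$, in time polynomial in the input size, $\log M$ and $\log(1/v)$ \cite[Theorem 3.2.1]{GLS}. This is impossible for a moderate $v$ smaller than the volume of $\calC$. Hence a solution is found in polynomial time.
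\end{proof}

\begin{thebibliography}{99}\small

\bibitem{Ando} T.~Ando. L\"owner inequality of indefinite type. \emph{Linear Algebra Appl.}, 385:73--80, 2004.

\bibitem{BFJ} G.~O. Berger, F.~Forni, and R.~M. Jungers. Path-complete $p$-dominant switching linear systems. In \emph{IEEE Conf. Decision and Control}, pages 6446--6451, 2018. arXiv:1808.09757.

\bibitem{BJ} G.~O. Berger and R.~M. Jungers. $p$-dominant switched linear systems. \emph{Automatica}, 132:109801, 2021.

\bibitem{Boyd} S.~Boyd, L.~El~Ghaoui, E.~Feron, and V.~Balakrishnan. \emph{Linear Matrix Inequalities in System and Control Theory}. SIAM, 1994.

\bibitem{Cai} J.-Y. Cai. Computing Jordan normal forms exactly for commuting matrices in polynomial time. \emph{Int. J. Found. Comput. Sci.}, 5:293--302, 1994.

\bibitem{Drury} S.~Drury. Principal powers of matrices with positive definite real part. \emph{Linear Multilinear Algebra}, 63:296--301, 2015.

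\bibitem{FS17} F.~Forni and R.~Sepulchre. A dissipativity theorem for $p$-dominant systems. In \emph{IEEE Conf. Decision and Control}, pages 3467--3472, 2017. arXiv:1709.06155.

\bibitem{FS19} F.~Forni and R.~Sepulchre. Differential dissipativity theory for dominance analysis. \emph{IEEE Trans. Automat. Control}, 64(6):2340--2351, 2019. arXiv:1710.01721.

\bibitem{FM} J.~Franco and A.~Merino. The cone of $J$-Hermitian matrices and a geometric mean. arXiv:2602.21258, 2026.

\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem{Kato} T.~Kato. A generalization of the Heinz inequality. \emph{Proc. Japan Acad.}, 37:305--308, 1961.

\bibitem{KA} F.~Kubo and T.~Ando. Means of positive linear operators. \emph{Math. Ann.}, 246:205--224, 1980.

\bibitem{MP} T.~Mejstrik and V.~Yu. Protasov. Constructive solution of the common invariant cone problem. arXiv:2505.01229, 2025.

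\bibitem{MFS} F.~A. Miranda-Villatoro, F.~Forni, and R.~Sepulchre. Analysis of Lur'e dominant systems in the frequency domain. arXiv:1710.01645, 2017.

\bibitem{PFS} A.~Padoan, F.~Forni, and R.~Sepulchre. The $\mathcal H_{\infty,p}$ norm as the differential $\mathcal L_{2,p}$ gain of a $p$-dominant system. arXiv:1909.12202, 2019.

\bibitem{PT} I.~P\'olik and T.~Terlaky. A survey of the S-lemma. \emph{SIAM Rev.}, 49(3):371--418, 2007.

\bibitem{Protasov} V.~Yu. Protasov. When do several linear operators share an invariant cone? \emph{Linear Algebra Appl.}, 433:781--789, 2010.

\bibitem{PW} W.~Pusz and S.~L. Woronowicz. Functional calculus for sesquilinear forms and the purification map. \emph{Rep. Math. Phys.}, 8:159--170, 1975.

\bibitem{SW} C.~Scherer and S.~Weiland. \emph{Linear Matrix Inequalities in Control}. Lecture notes, Dutch Institute of Systems and Control, 2000.

\bibitem{Soares} G.~Soares. Inequalities for $J$-contractions involving the $\alpha$-power mean. \emph{J. Inequal. Pure Appl. Math.}, 10(4), Article 95, 2009.

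\bibitem{TO} O.~Toker and H.~\"Ozbay. On the NP-hardness of solving bilinear matrix inequalities and simultaneous stabilization with static output feedback. In \emph{American Control Conf.}, 1995.

\bibitem{Willems} J.~C. Willems. Dissipative dynamical systems, Parts I and II. \emph{Arch. Rational Mech. Anal.}, 45:321--393, 1972.

\end{thebibliography}

\end{document}
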